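\documentclass[11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\AL{\mathcal{L}}
\def\PP{\mathcal{P}}
\def\ox{\bar x}
\def\oz{\bar z}
\def\olm{\bar\lambda}
\def\orho{\bar\rho}
\def\lm{\lambda}
\def\Lm{\Lambda}
\def\Th{\Theta}
\def\ph{\varphi}
\def\ve{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\def\dist{{\rm dist}}

\begin{document}
\begin{center}
{\bf OPTIMAL DIMENSION-INDEPENDENT RATES OF MULTIPLIER METHODS FOR PIECEWISE LINEAR-QUADRATIC COMPOSITE OPTIMIZATION PROBLEMS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} For piecewise linear-quadratic composite problems, the augmented Lagrangian method is known to converge linearly under the second-order sufficient condition alone. We determine how much can be gained by changing its multiplier update. Let $\theta$ be a penalty parameter at which the augmented Lagrangian grows quadratically, and let $\kappa$ be the constant in the error bound for multipliers. Among deterministic methods that access the nonsmooth term only through subproblems with penalty parameter $\rho\ge\theta+\kappa$, the best dimension-independent linear rate is exactly $\kappa/\sqrt{\kappa^2+(\rho-\theta)^2}$. A slightly damped classical update attains it. The lower bound holds for $N$ iterations in dimension $O(N)$, with strongly convex subproblems that are solved exactly, and it covers momentum, quasi-Newton and Newton updates. If the multiplier is unique and $\rho$ is large, the best rate is the strictly smaller number $\kappa/\rho$, even for randomized methods.}

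\section{Introduction}

The augmented Lagrangian method (ALM) of Hestenes \cite{Hes} and Powell \cite{Pow} spends almost all of its effort on subproblems and then updates the multiplier by a single gradient step. It is natural to ask whether a more elaborate update can extract more from the same subproblems. We study this question for the composite problem
\begin{equation}\label{comp}
\mbox{minimize}\;\;\ph(x)+g(\Phi(x))\quad\mbox{subject to}\;\;x\in\Th,
\end{equation}
where $\ph:\R^n\to\R$ and $\Phi:\R^n\to\R^m$ are ${\cal C}^2$, the set $\Th$ is polyhedral convex, and $g:\R^m\to(-\infty,\infty]$ is convex piecewise linear-quadratic (CPLQ). The augmented Lagrangian of \eqref{comp} can be written as
\begin{equation}\label{aug}
\AL(x,\lm,\rho):=\min_{u\in\R^m}\Big\{\ph(x)+g(\Phi(x)-u)+\la\lm,u\ra+\frac\rho2\|u\|^2\Big\}.
\end{equation}
We call the minimizing $u$ the {\em residual} of $x$. Given $(\lm,\rho)$, the ALM finds a stationary point of
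\begin{equation}\label{sub}
\mbox{minimize}\;\;\AL(x,\lm,\rho)\quad\mbox{subject to}\;\;x\in\Th
\end{equation}
and replaces $\lm$ by $\lm+\rho u$.

For nonlinear programs, Fern\'andez and Solodov \cite{FS} proved that the second-order sufficient condition (SOSC) gives local linear convergence for large $\rho$ without a constraint qualification. Hang and Sarabi \cite[Theorem~5.7]{HS} extended this to \eqref{comp} with affine $\Th$, and treated further classes of problems in \cite{HS23}. Their analysis rests on two consequences of the SOSC: quadratic growth of $\AL$ at some penalty parameter $\theta$, and an error bound with some constant $\kappa$. Rockafellar \cite{R23} obtained linear rates under strong variational sufficiency by reducing the ALM to the proximal point algorithm. These results are upper bounds for particular updates. They leave room for faster ones, and second-order updates do converge superlinearly under stronger assumptions \cite{Ber,CZZ}.

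In this paper we find the best rate that $\theta$ and $\kappa$ can guarantee, with constants independent of the problem and its dimension. Put
\begin{equation}\label{q}
q(\rho):=\frac{\kappa}{\sqrt{\kappa^2+(\rho-\theta)^2}},\qquad\rho>\theta .
\end{equation}
Near a solution, the step length $\rho-\theta q(\rho)^2$ reduces the distance to the multiplier set by the factor $q(\rho)$ (Theorem~\ref{upper}). Our main results are three matching lower bounds. They apply to methods that know $\ph$, $\Phi$ and $\Th$, learn about $g$ only by solving \eqref{sub}, and receive with each solution its entire local dependence on $\lm$.
\begin{itemize}
\item For a constant $\rho\ge\theta+\kappa$, no deterministic method improves on $q(\rho)$, even if all subproblems are strongly convex (Theorem~\ref{main}). The theorem also gives a nearly matching bound for adaptive and unbounded penalty parameters.
\item If the solver may return any strict local minimizer, the product of the $q(\rho_k)$ is optimal among deterministic methods that choose $\rho_k$ adaptively in a compact subinterval of $(\theta,\infty)$ (Theorem~\ref{local}).
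\item For problems with a unique multiplier and large $\rho$, the optimal rate is $\kappa/\rho<q(\rho)$, for randomized methods as well (Theorem~\ref{unique}). Thus nonunique multipliers make the optimal deterministic rate strictly worse.
\end{itemize}
As usual in oracle complexity, the dimension of the hard problems grows with the number of iterations. We make no claim about asymptotic rates on a fixed problem.

For $\theta=0$, \eqref{q} is the factor found by Rockafellar \cite{R76} and Luque \cite{Luq} for the proximal point algorithm. Tight factors for that algorithm and its relaxations appear in \cite{TY,GY}. Lower bounds over classes of methods for monotone inclusions appear in \cite{PR,JSY}. These works concern general monotone operators, which need not come from a problem \eqref{comp}. The closest result that we know is due to Guille-Escuret, Goujaud, Ibrahim and Mitliagkas \cite{GGIM}. They show that gradient descent is exactly optimal among first-order methods under a restricted secant inequality and an upper error bound. Their test functions need not be convex, whereas the optimal value of \eqref{sub} is always concave in $\lm$. Theorem~\ref{main} therefore needs a different example, which we build from discounted running maxima. The technique of choosing an orthonormal frame against the method goes back to Nemirovsky and Yudin \cite{NY}.

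Section~\ref{s2} defines the problems and methods under consideration, and Section~\ref{s3} proves the upper bounds. Section~\ref{s4} constructs the hard problems used in Section~\ref{s5} for the lower bounds. Section~\ref{s6} lists methods to which the bounds apply.

\section{Preliminary Definitions and Estimates}\label{s2}

We write $\B$ for the closed unit ball, $\B_\gamma(x):=x+\gamma\B$, and $s_+:=\max\{s,0\}$. For a closed convex set $C$, the symbols $\delta_C$, $P_C$, $T_C$ and $N_C$ denote its indicator function, projection mapping, tangent cone and normal cone. The polar of a closed convex cone $C$ is $C^\circ$. We use the facts that $v-P_Cv\in C^\circ$ and $\dist(v,C^\circ)=\|P_Cv\|$. A proper convex function is CPLQ if its domain is a finite union of polyhedral convex sets, on each of which it is a polynomial of degree at most two. The conjugate $f^*$ of a CPLQ function $f$ is CPLQ, and the graph of $\partial f$ is a finite union of polyhedral convex sets \cite[Theorem~11.14 and Proposition~12.30]{RW}.

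Let $L(x,y):=\ph(x)+\la y,\Phi(x)\ra$, and consider the perturbed KKT system
\begin{equation}\label{kkt}
0\in\nabla_xL(x,y)+N_\Th(x),\qquad y\in\partial g(\Phi(x)-u).
\end{equation}
A point $x$ is stationary for \eqref{sub} with residual $u$ if and only if $(x,\lm+\rho u,u)$ solves \eqref{kkt}. Fix a solution $(\ox,\olm,0)$ of \eqref{kkt}. Let $\Lm$ be the closed convex set of all $y$ for which $(\ox,y,0)$ solves \eqref{kkt}, and put $\oz:=\Phi(\ox)$ and $\bar\psi:=\ph(\ox)+g(\oz)$. The SOSC at $(\ox,\olm)$ requires that
$$
\la\nabla^2_{xx}L(\ox,\olm)w,w\ra+{\rm d}^2g(\oz,\olm)(\nabla\Phi(\ox)w)>0
$$
for all nonzero $w\in T_\Th(\ox)$ orthogonal to $\nabla_xL(\ox,\olm)$. Here ${\rm d}^2g$ is the second subderivative \cite[Definition~13.3]{RW}.

\begin{Definition}[problem class]
Let $\theta,\kappa>0$. Problem \eqref{comp} with the KKT pair $(\ox,\olm)$ belongs to $\PP(\theta,\kappa)$ if the SOSC holds at $(\ox,\olm)$ and, for some $\ell>0$,
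\begin{align}
\AL(x,\olm,\theta)&\ge\bar\psi+\ell\|x-\ox\|^2&&\mbox{for all $x\in\Th$ near $\ox$},\label{qg}\\
\dist(y,\Lm)&\le\kappa\|u\|&&\mbox{for all solutions $(x,y,u)$ of \eqref{kkt} near $(\ox,\olm,0)$}.\label{eb}
\end{align}
\end{Definition}

These two conditions add nothing to the SOSC. They only name its constants.

\begin{Proposition}[constants provided by the SOSC]
If the SOSC holds at $(\ox,\olm)$, then the problem belongs to $\PP(\theta,\kappa)$ for some $\theta,\kappa>0$.
\end{Proposition}
\begin{proof}
By \cite[Theorem~4.1]{HS}, the SOSC is equivalent to \eqref{qg} holding for some $\theta$ and $\ell$. By \cite[Theorem~2.2]{HS}, which is taken from \cite{S}, it also gives a constant $\kappa$ with
$$
\dist(y,\Lm)\le\kappa\Big(\dist\big(-\nabla_xL(x,y),N_\Th(x)\big)+\big\|\Phi(x)-{\rm prox}_g(\Phi(x)+y)\big\|\Big)
$$
near $(\ox,\olm)$. At a solution of \eqref{kkt} the first term vanishes. The second is at most $\|u\|$, because $z\mapsto z-{\rm prox}_g(z+y)$ is nonexpansive and vanishes at $\Phi(x)-u$.
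\end{proof}

\begin{Definition}[multiplier methods]\label{model}
Given $(\lm^k,\rho_k)$, a {\em solver} selects a stationary point $x^{k+1}$ of \eqref{sub}. Its {\em report} consists of this point, its residual, and the value $\AL(x^{k+1},\lm^k,\rho_k)$.

Suppose that there is a neighborhood $W$ of $x^{k+1}$ such that, for $\lm$ near $\lm^k$, the function $\AL(\cdot,\lm,\rho_k)$ has a unique minimizer $x(\lm)$ on $\Th\cap W$, with $x(\cdot)$ continuous and $x(\lm^k)=x^{k+1}$. Then the report also contains the germs at $\lm^k$ of $x(\lm)$, of its residual, and of the local dual function $\AL(x(\lm),\lm,\rho_k)$. Two mappings have the same germ at $\lm^k$ if they agree on some neighborhood of $\lm^k$.

A {\em multiplier method} is a deterministic rule that, from a given $\lm^0$, chooses $\rho_0$ and then each $(\lm^k,\rho_k)$ as a function of $\ph,\Phi,\Th,\theta,\kappa$ and the preceding reports.
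\end{Definition}

\section{Contraction Properties of Multiplier Updates}\label{s3}

We first turn the growth condition into an inequality for stationary points.

\begin{Lemma}[one-sided estimate for stationary points]\label{minty}
For each problem in $\PP(\theta,\kappa)$ there is $\gamma>0$ such that \eqref{qg} holds on $\Th\cap\B_\gamma(\ox)$, and such that \eqref{eb} and
\begin{equation}\label{wm}
\la y-\mu,u\ra\le\theta\|u\|^2-\ell\|x-\ox\|^2\quad\mbox{for all}\;\;\mu\in\Lm\cap\B_\gamma(\olm)
\end{equation}
hold for all solutions of \eqref{kkt} in ${\cal O}:=\B_\gamma(\ox)\times\B_\gamma(\olm)\times\gamma\B$.
\end{Lemma}
\begin{proof}
Let $f$ be CPLQ and $y_0\in\partial f(z_0)$. If $(z,y)$ is a point of the graph of $\partial f$ close enough to $(z_0,y_0)$, then the two points lie in a common polyhedral piece of the graph, and so does the segment joining them. Integrating along this segment gives
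$$
f(z)-f(z_0)-\la y_0,z-z_0\ra=\tfrac12\la y-y_0,z-z_0\ra .
$$
For $\mu\in\partial f(z_0)$, monotonicity yields $\la y_0+s(y-y_0)-\mu,z-z_0\ra\ge0$ for $s\in(0,1]$, hence also for $s=0$. Therefore
\begin{equation}\label{euler}
\la y-\mu,z-z_0\ra\ge2\big[f(z)-f(z_0)-\la y_0,z-z_0\ra\big].
\end{equation}

Now let $(x,y,u)$ solve \eqref{kkt}, let $\mu\in\Lm$, and put $z:=\Phi(x)-u$. The $o$-terms below refer to $(x,y,u,\mu)\to(\ox,\olm,0,\olm)$. Applying \eqref{euler} to $\delta_\Th$ at $(\ox,-\nabla_xL(\ox,\olm))$ gives
$$
\la\nabla_xL(x,y)-\nabla_xL(\ox,\mu),x-\ox\ra\le-2\la\nabla_xL(\ox,\olm),x-\ox\ra .
$$
The left-hand side equals $\la\nabla^2_{xx}L(\ox,\olm)(x-\ox),x-\ox\ra+\la y-\mu,\Phi(x)-\oz\ra+o(\|x-\ox\|^2)$. By Taylor's formula,
$$
\la y-\mu,\Phi(x)-\oz\ra\le-2\big[L(x,\olm)-L(\ox,\olm)\big]+o(\|x-\ox\|^2).
$$
Subtracting \eqref{euler} for $g$ at $(\oz,\olm)$, we obtain
$$
\la y-\mu,u\ra\le-2\big[\ph(x)+g(z)+\la\olm,u\ra-\bar\psi\big]+o(\|x-\ox\|^2).
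$$
By \eqref{aug} and \eqref{qg}, the bracket is at least $\ell\|x-\ox\|^2-\frac\theta2\|u\|^2$. This proves \eqref{wm} for small $\gamma$.
\end{proof}

We call a stationary point $x$ of \eqref{sub} {\em admissible} if $(x,\lm+\rho u,u)\in{\cal O}$.

\begin{Theorem}[contraction factors]\label{upper}
Take a problem in $\PP(\theta,\kappa)$ and $\orho>\theta$. There is $\gamma'\in(0,\gamma]$ such that, for $\lm\in\B_{\gamma'}(\olm)$ and $\rho\ge\orho$, every minimizer of $\AL(\cdot,\lm,\rho)$ on $\Th\cap\B_\gamma(\ox)$ is an admissible stationary point. For such $(\lm,\rho)$, the residual $u$ of any admissible stationary point satisfies:
\begin{itemize}
\item[{\rm(a)}] $\dist\big(\lm+(\rho-\theta q(\rho)^2)u,\Lm\big)\le q(\rho)\,\dist(\lm,\Lm)$;
\item[{\rm(b)}] $\dist(\lm+\rho u,\Lm)\le\kappa\big(\kappa^2+(\rho-\theta)^2-\theta^2\big)^{-1/2}\dist(\lm,\Lm)$ if $\rho>2\theta$;
\item[{\rm(c)}] $\|\lm+(\rho-\kappa^2/\rho)u-\olm\|\le(\kappa/\rho)\|\lm-\olm\|$ if $\Lm=\{\olm\}$ and $\rho>\kappa$.
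\end{itemize}
If $\lm^0$ is close enough to $\olm$ and the update in {\rm(a)} is iterated with $\rho_k\ge\orho$ and admissible stationary points, then $\lm^k$ stays in $\B_{\gamma'}(\olm)$ and $(x^k,\lm^k)$ converges to a point of $\{\ox\}\times\Lm$.
\end{Theorem}
\begin{proof}
Let $x$ be such a minimizer and $u$ its residual. Since $\AL(x,\lm,\rho)\le\AL(\ox,\lm,\rho)\le\bar\psi$, we get from \eqref{aug} and \eqref{qg} that
$$
\ell\|x-\ox\|^2+\tfrac12(\rho-\theta)\|u\|^2\le\|\lm-\olm\|\,\|u\|.
$$
Hence $x\to\ox$, $u\to0$ and $\rho u\to0$ as $\lm\to\olm$, uniformly in $\rho\ge\orho$. This gives the first claim.

Next let $x$ be any admissible stationary point. Put $q:=q(\rho)$, $y:=\lm+\rho u$, $y':=y-\theta u$ and $\mu:=P_\Lm(\lm)\in\B_{\gamma'}(\olm)$. By \eqref{wm}, $\la y'-\mu,u\ra\le-\ell\|x-\ox\|^2$. Since $\lm=y'-(\rho-\theta)u$, it follows that
\begin{equation}\label{fej}
\dist(\lm,\Lm)^2\ge\|y'-\mu\|^2+(\rho-\theta)^2\|u\|^2+2\ell(\rho-\theta)\|x-\ox\|^2.
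\end{equation}
The point in (a) is $q^2y'+(1-q^2)y$. By convexity of $\Lm$ and \eqref{eb}, its distance to $\Lm$ is at most
$$
q^2\|y'-\mu\|+(1-q^2)\kappa\|u\|=q\Big(q\|y'-\mu\|+\sqrt{1-q^2}\,(\rho-\theta)\|u\|\Big).
$$
The Cauchy--Schwarz inequality and \eqref{fej} now give (a).

Writing $\lm=y-\rho u$ instead, we get $\dist(\lm,\Lm)^2\ge\|y-\mu\|^2+\rho(\rho-2\theta)\|u\|^2$, which together with \eqref{eb} gives (b). Part (c) follows from \eqref{eb} and the identity
$$
\Big\|y-\olm-\frac{\kappa^2}\rho u\Big\|^2-\frac{\kappa^2}{\rho^2}\|y-\olm-\rho u\|^2=\Big(1-\frac{\kappa^2}{\rho^2}\Big)\big(\|y-\olm\|^2-\kappa^2\|u\|^2\big).
$$

Finally, as long as the iterates stay in $\B_{\gamma'}(\olm)$, (a) and \eqref{fej} give $\|\lm^{k+1}-\lm^k\|\le\orho(\orho-\theta)^{-1}q(\orho)^k\|\lm^0-\olm\|$. For $\lm^0$ close to $\olm$ the iterates therefore never leave this ball, and they converge to a point of $\Lm$. By \eqref{fej}, $x^k\to\ox$.
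\end{proof}

The factor in (b) is $q(\rho)(1+O(\theta^2/\rho^2))$, so the classical update loses very little for large $\rho$. Inequality \eqref{wm} is a weak Minty condition; see \cite{EPLP} for relaxed proximal steps under such conditions. The point $y'$ is a shortened update of the kind used in \cite{R23}.

\section{Construction of Hard Composite Problems}\label{s4}

All our examples have the same form. Let $\omega>0$, $t\in(0,1]$, $a\in(0,\theta)$ and $r:=\omega+a$. Let $C\subset\R^n$ be a polyhedral convex cone, and let $h$ be a CPLQ function, positively homogeneous of degree two, with
\begin{equation}\label{sand}
\frac\omega2\|\xi\|^2+\delta_C(\xi)\le h(\xi)\le\frac{\omega(1+t^2)}2\|\xi\|^2+\delta_C(\xi),\qquad\xi\in\R^n.
\end{equation}
Given $K\ge1$ and $c\in\R^n$, take $m=2n$, $\Th=\R^n$, and
\begin{equation}\label{hard}
\ph(x):=-\frac r2\|x\|^2,\quad\Phi(x):=(0,Kx),\quad
g(z_1,z_2):=\begin{cases}h(-z_1)+\la c,z_1\ra&\mbox{if }z_2=-Kz_1,\\ \infty&\mbox{otherwise.}\end{cases}
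\end{equation}
For $\lm=(\lm_1,\lm_2)$ and $\rho>\theta$, put $\rho':=\rho-r/K^2$ and
\begin{equation}\label{red}
\sigma:=\rho-a-\frac{r^2}{K^2\rho'},\quad w:=c-\lm_1-\frac r{K\rho'}\lm_2,\quad
J_w(\xi):=h(\xi)+\frac{\sigma-\omega}2\|\xi\|^2-\la w,\xi\ra .
\end{equation}

\begin{Lemma}[properties of the hard problems]\label{real}
Assume that either
$$
{\rm(i)}\;\;-C\subset C^\circ\;\mbox{ and }\;\omega t<\kappa,\qquad\mbox{or}\qquad{\rm(ii)}\;\;C=\R^n\;\mbox{ and }\;a^2+\omega^2t^2<\kappa^2.
$$
Then there is $K$, depending only on $\omega,t,a,\theta,\kappa$, for which the following hold.
\begin{itemize}
\item[{\rm(a)}] Problem \eqref{hard} with $\ox=0$ and $\olm=(c,0)$ belongs to $\PP(\theta,\kappa)$, and $\Lm=(c-C^\circ)\times\{0\}$. Lemma~{\rm\ref{minty}} holds for it with every $\gamma>0$.
\item[{\rm(b)}] For all $\rho>\theta$ we have $\rho'>0$ and $\rho-\theta<\sigma<\rho-a$. If $\sigma>\omega$, then $\AL(\cdot,\lm,\rho)$ is strongly convex.
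\item[{\rm(c)}] Let $w^k$ correspond to $(\lm^k,\rho_k)$. Suppose that $\xi(\cdot)$ is continuous and that, for $w$ near $w^k$, the point $\xi(w)$ is the unique minimizer of $J_w$ on a fixed neighborhood of $\xi(w^k)$. Then \eqref{sub} has a strict local minimizer whose report, germs included, depends on $h$ and $c$ only through the germs of $\lm\mapsto\xi(w)$ and $\lm\mapsto\la w,\xi(w)\ra$. It is a global minimizer if $\xi(w^k)$ minimizes $J_{w^k}$ globally.
\end{itemize}
\end{Lemma}
\begin{proof}
Write $u=(\xi,\eta)$, and let $G(x,u)$ be the expression minimized in \eqref{aug}. It is infinite unless $x=\xi+\eta/K$, in which case $\|x\|\le2\|u\|$ and
\begin{equation}\label{G}
G(x,u)=h(\xi)-\frac r2\|\xi+\eta/K\|^2+\la\lm-\olm,u\ra+\frac\rho2\|u\|^2.
\end{equation}
The first two terms add up to at least $-\frac12(a+2r/K)\|u\|^2$. So \eqref{qg} holds for all $x$ once $a+2r/K<\theta$. System \eqref{kkt} reads
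\begin{equation}\label{kkt2}
x=\xi+\eta/K,\qquad Ky_2=rx,\qquad v:=c-y_1+rx\in\partial h(\xi).
\end{equation}
Since $\partial h(0)=C^\circ$, this gives the formula for $\Lm$. The SOSC holds because the range of $\nabla\Phi$ meets the subspace $\{z_2=-Kz_1\}$, which contains the domain of $g$, only at the origin.

To prove \eqref{eb}, take a solution of \eqref{kkt2} and put $v':=P_Cv$. Homogeneity gives $\la v,\xi\ra=2h(\xi)$, and hence $h^*(v)=h(\xi)$. Conjugating the upper bound in \eqref{sand} then yields $\|v'\|^2\le2\omega(1+t^2)h(\xi)$. Also $\la v',\xi\ra\ge2h(\xi)$, since $v-v'\in C^\circ$ and $\xi\in C$. For $s\ge\omega$ we get
\begin{equation}\label{slope}
\|v'-s\xi\|^2\le2h(\xi)\big[\omega(1+t^2)-2s\big]+s^2\|\xi\|^2\le\big[(s-\omega)^2+\omega^2t^2\big]\|\xi\|^2,
\end{equation}
because the first bracket is nonpositive and $2h(\xi)\ge\omega\|\xi\|^2$.

In case (i) we have $v-v'-a\xi\in C^\circ$, and we use \eqref{slope} with $s=\omega$. In case (ii) we use it with $s=r$. In both cases $\dist(v-r\xi,C^\circ)\le\kappa_0\|\xi\|$ with $\kappa_0<\kappa$. Since $c-y_1=v-r\xi-r\eta/K$,
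$$
\dist(y,\Lm)\le\dist(c-y_1,C^\circ)+\|y_2\|\le(\kappa_0+3r/K)\|u\|.
$$
So \eqref{eb} holds globally for large $K$. The solution set of \eqref{kkt2} and the set $\Lm$ are cones with vertices $(0,\olm,0)$ and $\olm$, so \eqref{wm} extends to every $\gamma$ by scaling. This proves (a).

The inequalities in (b) hold for large $K$, uniformly in $\rho>\theta$. Completing the square in \eqref{G} gives
\begin{equation}\label{square}
G(x,u)=J_w(\xi)+\frac{\rho'}2\Big\|\eta-\frac{r\xi/K-\lm_2}{\rho'}\Big\|^2-\frac{\|\lm_2\|^2}{2\rho'}.
\end{equation}
If $\sigma>\omega$, this is strongly convex in $(\xi,\eta)$, and hence in $(x,\xi)$. Minimizing over $\xi$ proves (b).

For (c), define $u(\lm)=(\xi,\eta)$ and $x(\lm)$ by $\xi=\xi(w)$, $\eta=(r\xi/K-\lm_2)/\rho'$ and $x(\lm)=\xi+\eta/K$. By \eqref{square}, this pair is the unique minimizer of $G$ among pairs whose component $\xi$ lies in the given neighborhood. As $G$ is convex in $u$, the residual of $x(\lm)$ is $u(\lm)$. Residuals depend continuously on $(x,\lm)$. So for $x$ in a neighborhood $W$ of $x(\lm^k)$ and $\lm$ near $\lm^k$, the component $\xi$ of the residual lies in the given neighborhood. Thus $x(\lm)$ is the unique minimizer of $\AL(\cdot,\lm,\rho_k)$ on $W$.

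Differentiating $s\mapsto J_w(s\xi(w))$ at $s=1$ shows that $J_w(\xi(w))=-\frac12\la w,\xi(w)\ra$. Together with \eqref{square}, this determines the local dual function. The claim on global minimizers also follows from \eqref{square}.
\end{proof}

By (a), the estimates of Theorem~\ref{upper} hold for these problems from every starting point. Slow progress on them is therefore not caused by a poor start.

We now define the function behind our main result. Let $e_0,\ldots,e_N\in\R^n$ be orthonormal, let $C$ be the cone they generate, and note that $-C\subset C^\circ$. For vectors in $\R^n$ we write $v_i:=\la e_i,v\ra$. Given $p\in(0,1/\sqrt2\,]$, put
\begin{equation}\label{run}
f(v):=\frac{1-p^2}{2\omega}\sum_{j=0}^N\;\max_{0\le i\le j}\big(p^{\,j-i}(v_i)_+\big)^2 .
\end{equation}
This function is within the factor $1-p^2$ of $\|P_Cv\|^2/(2\omega)$, yet it ignores any tail of $v$ that decays faster than the powers of $p$.

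\begin{Lemma}[discounted running maxima]\label{chain}
The function $h:=f^*$ is CPLQ, positively homogeneous of degree two, and satisfies \eqref{sand} with $t=p/\sqrt{1-p^2}$. If $\sigma>\omega$, $0\le k\le N$, and
\begin{equation}\label{tail}
w_k>0,\qquad w_i<p^{\,i-k}\,\frac\omega\sigma\,w_k\quad\mbox{for}\;\;k<i\le N,
\end{equation}
then the minimizer of $J_w$ lies in the span of $e_0,\ldots,e_k$. It depends on the frame and on $w$ only through $e_0,\ldots,e_k$ and $w_0,\ldots,w_k$.
\end{Lemma}
\begin{proof}
Each term in \eqref{run} is the square of a nonnegative, piecewise linear, sublinear function. So $f$ and $h$ are CPLQ and positively homogeneous of degree two. Bounding each maximum below by its term $i=j$ and above by the sum of its terms gives
$$
\frac{1-p^2}{2\omega}\|P_Cv\|^2\le f(v)\le\frac1{2\omega}\|P_Cv\|^2.
$$
Taking conjugates gives \eqref{sand}.

Define $f_k$ as in \eqref{run}, with the maxima restricted to $i\le\min\{j,k\}$. Let $\xi$ minimize $J_w$ with $f_k^*$ in place of $h$. Equivalently, $\xi\in\partial f_k(v)$ for $v:=w-(\sigma-\omega)\xi$. The domain of $f_k^*$ lies in the span of $e_0,\ldots,e_k$. Hence $\xi$ has the two asserted properties, and $v_i=w_i$ for $i>k$. It remains to show that $\xi\in\partial f(v)$.

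For $s>0$,
$$
s\,\xi_k\le f_k(v+se_k)-f_k(v)\le\frac1{2\omega}\big[(v_k+s)_+^2-(v_k)_+^2\big],
$$
so $\xi_k\le(v_k)_+/\omega$. Then $0<w_k=v_k+(\sigma-\omega)\xi_k\le\sigma(v_k)_+/\omega$, which gives $v_k\ge\omega w_k/\sigma$. By \eqref{tail}, $p^{\,j-i}(v_i)_+<p^{\,j-k}v_k$ whenever $k<i\le j$. Thus $f=f_k$ near $v$, and $\xi\in\partial f(v)$.
\end{proof}

\section{Lower Bounds for Multiplier Methods}\label{s5}

Throughout this section we fix $\theta,\kappa,\Delta>0$, $\ve\in(0,1)$ and an integer $N\ge1$. All methods start at $\lm^0=0$. We write $w^k$ and $\sigma_k$ for the quantities \eqref{red} at $(\lm^k,\rho_k)$.

\begin{Theorem}[lower bound with strongly convex subproblems]\label{main}
Let $\orho\ge\theta+\kappa$ and $\beta:=\sqrt{1-q(\orho)^2}$. For every multiplier method with $\rho_k\ge\orho$ there is a problem \eqref{hard} in $\PP(\theta,\kappa)$ with $n=3N+1$ such that \eqref{sub} is strongly convex for all $\lm$ and $\rho\ge\orho$, $0<\dist(\lm^0,\Lm)=\|\lm^0-\olm\|\le\Delta$, and
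\begin{equation}\label{lb}
\dist(\lm^k,\Lm)\ge\beta\,\dist(\lm^0,\Lm)\prod_{j=0}^{k-1}\frac{(1-\ve)\beta\kappa}{\rho_j-\theta},\qquad k=1,\ldots,N.
\end{equation}
In particular, if $\rho_j=\orho$ for all $j$, then $\dist(\lm^k,\Lm)\ge2^{-1/2}\big((1-\ve)q(\orho)\big)^k\dist(\lm^0,\Lm)$ for these $k$.
\end{Theorem}
\begin{proof}
Put $\omega:=\orho-\theta\ge\kappa$. Then $q(\orho)\le2^{-1/2}\le\beta$ and $\omega q(\orho)=\beta\kappa$. Choose $p\in(0,q(\orho))$ and $a\in(0,\theta)$ with $p\omega/(\orho-a)\ge(1-\ve)q(\orho)$. Since $(\rho-\theta)/(\rho-a)$ increases with $\rho$,
\begin{equation}\label{ratio}
\frac{(1-\ve)\beta\kappa}{\rho-\theta}\le\frac{p\,\omega}{\rho-a}<p\quad\mbox{for all}\;\;\rho\ge\orho .
\end{equation}
With $t:=p/\sqrt{1-p^2}$ we have $\omega t<\kappa$. Take $K$ from case (i) of Lemma~\ref{real}. This fixes $\ph$ and $\Phi$, and $\sigma>\rho-\theta\ge\omega$ for all $\rho\ge\orho$.

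We choose the frame and the vector $c=\sum_{i=0}^Nc_ie_i$ while the method runs, starting with $c_0:=\beta\Delta$. When the method has produced $(\lm^k,\rho_k)$, pick a unit vector
\begin{equation}\label{frame}
e_k\perp e_0,\ldots,e_{k-1},\qquad e_k\perp\lm^j_1,\lm^j_2\quad\mbox{for}\;\;j\le k.
\end{equation}
This is possible because at most $3N$ of these vectors are nonzero. If $k<N$, put $c_{k+1}:=p\,\omega c_k/(\rho_k-a)$ and give the method the report obtained from Lemmas~\ref{chain} and~\ref{real}(c). This report involves only $e_0,\ldots,e_k$ and $c_0,\ldots,c_k$. After $e_N$ is chosen, define the problem by \eqref{hard} and \eqref{run} with $h=f^*$. By Lemma~\ref{real}, it belongs to $\PP(\theta,\kappa)$ and has strongly convex subproblems for $\rho\ge\orho$.

We check that the reports were correct for this problem. By \eqref{frame}, $w^k_i=c_i$ for $i\ge k$. Since $\sigma_k<\rho_k-a$, we have $c_{k+1}<p\,\omega c_k/\sigma_k$, and \eqref{ratio} gives $c_{i+1}<pc_i$ for all $i$. So \eqref{tail} holds at $w^k$, and hence near $w^k$. The minimizer of $J_w$ is continuous in $w$ by strong convexity. Both lemmas therefore apply, and the method does produce $\lm^0,\ldots,\lm^N$ on this problem.

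By Lemma~\ref{real}(a) and \eqref{frame},
\begin{equation}\label{dist}
\dist(\lm^k,\Lm)\ge\|P_C(c-\lm_1^k)\|\ge\Big(\sum_{i=k}^Nc_i^2\Big)^{1/2},\qquad\dist(\lm^0,\Lm)=\|c\|=\|\olm\|.
\end{equation}
Finally, $\|c\|\le c_0/\sqrt{1-p^2}\le c_0/\beta=\Delta$. Now \eqref{lb} follows from $\dist(\lm^k,\Lm)\ge c_k$, $c_0\ge\beta\|c\|$ and \eqref{ratio}.
\end{proof}

Together with Theorem~\ref{upper}(a), this shows that $q(\rho)$ is the optimal deterministic rate for a constant $\rho\ge\theta+\kappa$. For variable parameters, each factor of the product in \eqref{lb} is at least $(1-\ve)\beta q(\rho_j)$, and $\beta\to1$ as $\orho\to\infty$. So the theorem also limits the superlinear speed obtained from $\rho_k\to\infty$ in \cite[Theorem~5.7]{HS}.

The algorithms in \cite{FS,HS} accept localized stationary points that are not global minimizers. If the solver has this freedom, the factor $\beta$ and the restriction $\rho\ge\theta+\kappa$ both disappear. The proof adapts the shrinking radii and local modifications of \cite{GGIM} to polyhedral gauges.

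\begin{Theorem}[lower bound with local minimizers]\label{local}
Let $I\subset(\theta,\infty)$ be a compact interval. For every multiplier method with $\rho_k\in I$ there are a problem \eqref{hard} in $\PP(\theta,\kappa)$ with $n=3N+1$ and a choice of strict local minimizers of its subproblems such that $\dist(\lm^0,\Lm)=\|\lm^0-\olm\|=\Delta$ and
$$
\dist(\lm^k,\Lm)\ge\Delta\prod_{j=0}^{k-1}\big((1-\ve)q(\rho_j)\big),\qquad k=1,\ldots,N.
$$
\end{Theorem}
\begin{proof}
Since $\arcsin q(\rho)=\arctan(\kappa/(\rho-\theta))$, there are $\kappa'\in(0,\kappa)$, $a\in(0,\theta)$ and $\alpha>0$ with
\begin{equation}\label{angle}
\arcsin\big((1-\ve)q(\rho)\big)+\alpha<\arctan\frac{\kappa'}{\rho-a}\quad\mbox{for all}\;\;\rho\in I.
\end{equation}
Take a finite set $S$ of unit vectors in $\R_+^{N+1}$ such that every nonzero $v\in\R^{N+1}_+$ makes an angle at most $\alpha$ with some $b\in S$ whose support lies in that of $v$. Choose $\omega\ge\kappa$ so large that, with $t':=\kappa'/\omega$, distinct points of $S$ make an angle at least $2\arctan t'$. Pick $t\in(t',\kappa/\omega)$ and a polytope $Q$ with $(1+t^2)^{-1/2}\B\subset Q\subset(1+t'^2)^{-1/2}\B$.

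Let $\nu$ be the gauge of the convex hull of $S\cup Q$. Then $\|\cdot\|\le\nu\le\sqrt{1+t^2}\,\|\cdot\|$, and $\nu=1$ on $S$. If $b\in S$, $b'\perp b$ and $\|b'\|=t'$, then $b+b'$ makes an angle at least $\arctan t'$ with every point of $S$. Hence $\la b+b',\cdot\ra\le1$ on $S\cup Q$, which gives
\begin{equation}\label{spike}
\nu(sb+\zeta)\ge s+t'\|\zeta\|\quad\mbox{for}\;\;b\in S,\;\;s\ge0,\;\;\zeta\perp b.
\end{equation}

Take $K$ from case (i) of Lemma~\ref{real}. Choose the frame by \eqref{frame}, identify its span with $\R^{N+1}$, let $C$ be the cone it generates, and put $h:=\frac\omega2\nu^2$ on $C$ and $h:=\infty$ elsewhere. Set
$$
R_0:=\Delta,\qquad R_{k+1}:=(1-\ve)q(\rho_k)R_k,\qquad c_k:=\big(R_k^2-R_{k+1}^2\big)^{1/2}\;\;(k<N),\qquad c_N:=R_N.
$$
By \eqref{dist}, it suffices to find for each $k<N$ a strict local minimizer whose report involves only $e_0,\ldots,e_k$ and $c_0,\ldots,c_k$.

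Let $v:=\sum_{i\le k}(w_i^k)_+e_i$, and take $b\in S$ for this $v$. Both depend only on the permitted data. The vector $\hat w:=P_Cw^k$ equals $v+\sum_{i>k}c_ie_i$, so $\|\hat w\|\ge R_k$ and $\|\hat w-v\|=R_{k+1}$. By \eqref{angle}, the angle $\phi$ between $\hat w$ and $b$ is acute and $\tan\phi<\kappa'/\sigma_k$.

The vector $w^k-\hat w$ lies in $C^\circ$ and is orthogonal to $b$. For $\xi=sb+\zeta\in C$ with $s\ge0$ and $\zeta\perp b$, inequality \eqref{spike} therefore gives
$$
J_w(\xi)\ge\frac{\sigma_k}2s^2-s\la w,b\ra+\Big(\kappa's-\|\hat w\|\sin\phi-\|w-w^k\|-\frac\omega2\|\zeta\|\Big)\|\zeta\|,
$$
with equality if $\zeta=0$. The expression in parentheses is positive near $s=\|\hat w\|\cos\phi/\sigma_k$, $\zeta=0$, $w=w^k$. So Lemma~\ref{real}(c) applies with $\xi(w)=\sigma_k^{-1}\la w,b\ra b$, and the report involves only the permitted data.
\end{proof}

In this setting, guaranteeing an error reduction by a factor $\tau\in(0,1)$ with a constant $\rho$ takes at least $2\kappa^2(\rho-\theta)^{-2}\log(1/\tau)$ subproblems. No deterministic acceleration scheme can remove the square.

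The preceding proofs use the fact that the method is deterministic. Our last result does not. It relies on a theorem of Wyner \cite{W}: for fixed $\alpha\in(0,\pi/2)$, the unit sphere of $\R^n$ can be covered by $\exp(-n\log\sin\alpha+o(n))$ caps of angular radius $\alpha$. A {\em randomized} method is a family of multiplier methods indexed by a random seed. We assume that its iterates are jointly measurable in the seed and $c$.

\begin{Theorem}[lower bound with a unique multiplier]\label{unique}
Let $\orho\ge\max\{\theta+\kappa,2\kappa,\kappa^2/\theta\}$. For all large $n$ there are $h$, $r$ and $K$ such that, for every $c$, problem \eqref{hard} belongs to $\PP(\theta,\kappa)$ and has $\Lm=\{\olm\}$. Moreover, there is a solver returning global minimizers with the following property. If $c$ is uniformly distributed in $\Delta\B$, independently of the seed, then every randomized method with $\theta<\rho_k\le\orho$ satisfies, with probability at least $1-\ve$,
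$$
\|\lm^k-\olm\|\ge\big((1-\ve)\kappa/\orho\big)^k\Delta,\qquad k=1,\ldots,N.
$$
\end{Theorem}
\begin{proof}
Choose $p_0:=(1-\ve)\kappa/\orho<p_1<p<\kappa/\orho$. Put $\alpha:=\arcsin p$, $t:=\tan\alpha\le1$, $a:=p^2\orho<\theta$ and $\omega:=\orho-a$. Then $a^2+\omega^2t^2=p^2\orho^2<\kappa^2$. For large $n$ there is a set $S$ of at most $p_1^{-n}$ unit vectors whose caps of radius $\alpha$ cover the sphere. The gauge $\nu$ of its convex hull satisfies $\|\cdot\|\le\nu\le\|\cdot\|/\cos\alpha$. So case (ii) of Lemma~\ref{real} applies to $h:=\frac\omega2\nu^2$, and $0<\sigma_k<\omega$.

Suppose that $w^k\ne0$, and let $b=b^k$ be the first maximizer of $\la w^k,\cdot\ra$ in a fixed ordering of $S$. Since $\la w^k,\xi\ra\le\nu(\xi)\la w^k,b\ra$, we have
\begin{equation}\label{net}
J_w(\xi)\ge\frac{\sigma_k}2\nu(\xi)^2-\nu(\xi)\la w,b\ra+\frac{\omega-\sigma_k}2\big(\nu(\xi)^2-\|\xi\|^2\big)-\|w-w^k\|\,\|\xi-\nu(\xi)b\|,
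\end{equation}
with equality on the ray through $b$. Put $\xi(w):=\sigma_k^{-1}\la w,b\ra b$. Then $\xi(w^k)\ne0$, and \eqref{net} shows that it minimizes $J_{w^k}$ globally.

Let $d_S$ be the least distance between distinct points of $S$. The inequality $2(1-\la b,z\ra)\ge d_S\|z-b\|$ holds on $S$, and hence on its convex hull. There it gives $1-\|z\|^2\ge(d_S-\|z-b\|)\|z-b\|$. Apply this to $z=\xi/\nu(\xi)$. For $(\xi,w)$ near $(\xi(w^k),w^k)$, the last two terms of \eqref{net} then have a positive sum unless $\xi=\nu(\xi)b$. So Lemma~\ref{real}(c) applies. The solver returns the resulting global minimizer, whose report depends on $c$ only through $b^k$ and $\la c,b^k\ra$. If $w^k=0$, it returns the global minimizer with $\xi=0$.

Fix the seed and let $k\le N<n$. For ${\bf b}=(b^0,\ldots,b^{k-1})\in S^k$, let $\Omega_{\bf b}$ be the set of $c\in\Delta\B$ for which $w^0,\ldots,w^{k-1}$ are nonzero and the solver selects ${\bf b}$. Let $E$ be a $k$-dimensional subspace containing $b^0,\ldots,b^{k-1}$. Two points of $\Omega_{\bf b}$ in the same translate of $E^\perp$ generate the same first $k$ reports, by induction, and hence the same $(\lm^k,\rho_k)$. In particular, each translate contains at most one point of $\Omega_{\bf b}$ with $w^k=0$. By Fubini's theorem and induction on $k$, the sets $\Omega_{\bf b}$ cover almost all of $\Delta\B$.

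Within each translate, the points of $\Omega_{\bf b}$ with $\|\lm_1^k-c\|<p_0^k\Delta$ lie in one ball of radius $p_0^k\Delta$. Let $V_j$ be the volume of the unit ball of $\R^j$. Summing over ${\bf b}$ gives, for $1\le k\le N$,
$$
{\rm Prob}\big\{\|\lm^k-\olm\|<p_0^k\Delta\big\}\le p_1^{-kn}\,\frac{V_kV_{n-k}}{V_n}\,p_0^{\,k(n-k)}=O\big(n^{k/2}(p_0/p_1)^{kn}\big).
$$
This bound does not depend on the method or the seed, and it tends to zero as $n\to\infty$. Summing over $k$ and averaging over the seed completes the proof.
\end{proof}

By Theorem~\ref{upper}(c), the rate $\kappa/\orho$ is attained when the multiplier is unique. The assumption on $\orho$ gives $2\orho\theta>\theta^2+\kappa^2$, which means that $\kappa/\orho<q(\orho)$. This is the gap between unique and nonunique multipliers announced in the introduction.

By \eqref{G}, changing $c$ only translates $\lm$. So for methods that commute with translations of $\lm$, the single problem with $c=0$ is hard from starting points arbitrarily close to $\olm$. A squared polyhedral norm was used earlier in \cite{GTD} to prove a sublinear lower bound for first-order methods.

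\section{Examples of Multiplier Methods}\label{s6}

When subproblems are solved exactly, Definition~\ref{model} includes the following schemes.
\begin{itemize}
\item[(a)] The ALM of \cite[Algorithm~5.1]{HS}, with any dual step length and with penalty parameters adjusted according to the residuals.
\item[(b)] Momentum, Halpern, Anderson and quasi-Newton updates, with or without restarts. These combine earlier multipliers and residuals.
\item[(c)] Cutting-plane, bundle and line-search methods for the dual function. Each trial multiplier counts as one subproblem.
\item[(d)] Newton updates built from the Hessian or a generalized Hessian of the local dual function, as well as updates of higher order. These derivatives are determined by the reported germ.
\end{itemize}
The bounds do not apply to algorithms that use $g$ in other ways, such as the stabilized SQP method, which converges superlinearly under the SOSC \cite{HS26}.

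Two quantities remain undetermined. One is the optimal rate for $\theta<\rho<\theta+\kappa$ when the solver must return global minimizers. The other is the optimal randomized rate on the whole class $\PP(\theta,\kappa)$. For $\rho$ as in Theorem~\ref{unique}, the latter lies between $\kappa/\rho\ge(1-\theta/\rho)q(\rho)$ and $q(\rho)$.

\end{document}
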